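# On the solution of mixed complementarity problems under nested determinant conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani and Martínez turned the bounded mixed complementarity problem into a smooth minimization problem with simple bounds and bounded level sets, whose stationary points are solutions if the Jacobian is row-sufficient. For other merit functions a $P_0$ Jacobian is known to be enough. We give a weighted reformulation, also as smooth as the data and with bounded level sets, that requires less. A determinant condition is imposed on each principal submatrix of the Jacobian only near certain solutions of a subproblem formed by the first $k$ complementarity conditions. For continuously differentiable maps satisfying this condition, and suitably small parameters depending on the map, every stationary point gives a solution. The condition holds whenever the Jacobian is $P_0$ on the box, but it also allows the Jacobian determinant to change sign. For continuously differentiable maps, we also weaken the hypothesis under which artificial bounds can be added to an unbounded problem.

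**Keywords.** Mixed complementarity problem, reformulation, stationary points, principal minors, bounded level sets.

**AMS:** 90C33, 90C30

## 1 Introduction

Let $F=(f_1,\dots,f_n):\mathbb R^n\to\mathbb R^n$ be continuously differentiable and let $\Omega=\{x\in\mathbb R^n \mid a\le x\le b\}$, where $-\infty\le a_i<b_i\le\infty$. The *mixed complementarity problem* (MCP) asks for $x\in\Omega$ such that, for $i=1,\dots,n$,

$$f_i(x)\ge0\ \text{ if } x_i<b_i,\qquad f_i(x)\le 0\ \text{ if } x_i>a_i. \tag{1}$$

The problem is *bounded* if $\Omega$ is bounded. In that case it has a solution, by Brouwer's theorem.

For the bounded MCP, Andreani and Martínez [1] proposed to minimize

$$\|F(x)-u+v\|_2^2+\rho\,[\langle x-a,u\rangle^2+\langle b-x,v\rangle^2] \tag{2}$$

over $x\in\Omega$, $u\ge0$, $v\ge0$, where $\rho>0$. They proved that the level sets are bounded, and that a stationary point gives a solution if $F'(x)$ is row-sufficient. For merit functions of Fischer–Burmeister type, which are less smooth, it is enough that $F'(x)$ be a $P_0$-matrix, that is, a matrix with nonnegative principal minors. See [3, 6, 7, 20]. The stationary points are not known in advance, so in practice such hypotheses are imposed on the whole box.

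We show that, for a suitable reformulation, conditions on much smaller sets suffice. The result is easiest to state when $f_i<0$ on the face $x_i=a_i$ and $f_i>0$ on the face $x_i=b_i$, for every $i$. It is then enough that

> for each $k$, the $k$-th leading principal minor of $F'(x)$ be positive at the points of $\Omega$ where $f_1(x)=\dots=f_k(x)=0$.

Under this hypothesis, all stationary points give solutions once a single parameter is small enough. The general result, Theorem 4, needs no sign condition on the faces. It also allows minors to vanish, with a less explicit choice of parameters, and its hypothesis is strictly weaker than the $P_0$ condition on $\Omega$.

Section 2 concerns the replacement of $\Omega$ by a smaller box. We prove that the hypothesis used for this purpose in [1] is needed only locally, and only for the vanishing components of $F$. Section 3 contains the reformulation and the main theorem, and can be read independently. In Section 4 we treat unbounded problems, exhibit a class on which our hypothesis is necessary, and give examples. Related work and limitations are discussed in Section 5.

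We write $M_J$ for the principal submatrix of $M$ with index set $J$, and put $\det M_\emptyset=1$. For $E=\operatorname{diag}(e_i)$ we have

$$\det(M+E)=\sum_J\det M_J\prod_{i\notin J}e_i. \tag{3}$$

So, adding a nonnegative diagonal matrix preserves the $P_0$ property. Adding a positive diagonal matrix to a $P_0$-matrix gives a $P$-matrix, that is, one with positive principal minors.

## 2 Solutions of the MCP in a smaller box

Let $\Omega_{small}=\{x \mid a^{small}\le x\le b^{small}\}\subset\Omega$, with $a_i^{small}<b_i^{small}$ for all $i$. As in [1], the problems on $\Omega$ and $\Omega_{small}$ are called MCP(big) and MCP(small). The *artificial boundary* is the set of $x\in\Omega_{small}$ such that $x_i=a_i^{small}>a_i$ or $x_i=b_i^{small}<b_i$ for some $i$. A solution of MCP(big) that lies in $\Omega_{small}$ solves MCP(small). A solution of MCP(small) that is not on the artificial boundary solves MCP(big).

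To control the remaining solutions of MCP(small), it is assumed in [1] that all $x,y\in\Omega_{small}$ satisfy

$$[f_i(x)-f_i(y)](x_i-y_i)\le0\ \ \forall i\quad\Longrightarrow\quad [f_i(x)-f_i(y)](x_i-y_i)=0\ \ \forall i. \tag{4}$$

A matrix $M$ is *column-sufficient* if the map $x\mapsto Mx$ satisfies (4) for all $x,y$. It is *row-sufficient* if $M^T$ is column-sufficient. We use a local form of (4). Let $K(p)=\{i\mid f_i(p)=0\}$.

**Assumption 1.** *Every $p\in\Omega_{small}$ has an open neighborhood $U(p)$ for which one of the following holds:*

*(a) the implication (4) is true for all $x,y\in U(p)\cap\Omega_{small}$ that differ only in coordinates belonging to $K(p)$;*

*(b) $F'(x)_{K(p)}$ is column-sufficient for all $x\in U(p)\cap\Omega_{small}$.*

Nothing is required at points where no component of $F$ vanishes. The second assumption is the same as in [1].

**Assumption 2.** *MCP(big) has a solution $\bar x\in\Omega_{small}$ that is not on the artificial boundary.*

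**Lemma 1.** *Let Assumption 1 hold and let $B\subset\Omega_{small}$ be compact. There exists $\eta>0$ such that, for each $x\in B$, some $p\in B$ satisfies*

$$x\in U(p)\quad\text{and}\quad I(x):=\{i \mid |f_i(x)|<2\eta\}\subset K(p).$$

*Moreover, $F'(x)_{I(x)}$ is a $P_0$-matrix for all $x\in B$.*

*Proof.* Suppose that the first statement fails at $x^\nu$ for $\eta=1/\nu$, $\nu=1,2,\dots$. Along a subsequence, $x^\nu\to p\in B$. For large $\nu$ in this subsequence, $x^\nu\in U(p)$ and $|f_i(x^\nu)|\ge2/\nu$ for all $i\notin K(p)$. This is a contradiction.

By a theorem of Fiedler and Pták [8], $M$ fails to be $P_0$ if and only if there exists $d\ne0$ such that $d_i[Md]_i<0$ whenever $d_i\neq0$. In case (b), there is no such vector for $F'(x)_{K(p)}$. In case (a), suppose that there is one at a point $x\in U(p)$ interior to $\Omega_{small}$, and extend it by zeros. Then $x$ and $x+td$ violate (4) for small $t>0$. So $F'(x)_{K(p)}$ is $P_0$ at interior points and, by continuity, on all of $U(p)\cap\Omega_{small}$. The second statement follows. □

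The next lemma adapts the known regularization argument for the connectedness of solution sets of $P_0$ problems [6, 17]. We use the Gale–Nikaido theorem in the following form [10, 16]. If a continuously differentiable map $H$ has a $P$-matrix Jacobian on a box, then any two distinct points $x,y$ of the box satisfy $[H_i(x)-H_i(y)](x_i-y_i)>0$ for some $i$.

**Lemma 2.** *Let $B$ be a compact box, possibly with sides of length zero, and let $G=(g_1,\dots,g_n)$ be continuously differentiable. Suppose that, for some $\eta>0$ and all $x\in B$, the principal submatrix of $G'(x)$ indexed by $\{i \mid |g_i(x)|<\eta\}$ is $P_0$. If the MCP defined by $G$ and $B$ has two different solutions $w$ and $y$, then $w$ is not an isolated solution.*

*Proof.* Coordinates that are constant on $B$ impose no condition in (1), so we discard them. Let

$$h(t)=\int_0^t\max\{\eta-|s|,0\}\,ds,\qquad H_i=h\circ g_i .$$

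Since $h$ preserves signs, $H$ and $G$ define the same solutions. Also,

$$\det H'(x)_J=\det G'(x)_J\prod_{i\in J}h'(g_i(x))\ge0$$

for every $J$ and every $x\in B$.

For $\varepsilon>0$ and $c\in B$, the map $H(x)+\varepsilon(x-c)$ has a $P$-matrix Jacobian on $B$. Two different solutions of its MCP would contradict the Gale–Nikaido theorem, so there is exactly one, $s_\varepsilon(c)$. The map $s_\varepsilon:B\to B$ has a closed graph and is therefore continuous. It fixes $w$ and $y$.

Hence, for $0<t<\|y-w\|_2$, there exists $c_\varepsilon\in B$ with $\|s_\varepsilon(c_\varepsilon)-w\|_2=t$. Any limit point of $s_\varepsilon(c_\varepsilon)$ as $\varepsilon\to0$ is a solution for $H$ at distance $t$ from $w$. □

**Theorem 1.** *Under Assumptions 1 and 2, all solutions of MCP(small) solve MCP(big).*

*Proof.* Suppose that $y$ solves MCP(small) but not MCP(big). Changing the signs of $x_i$ and $f_i$ simultaneously preserves the assumptions, so we may suppose that $\bar x\le y$. Some index $j$ violates (1) at $y$ for MCP(big), and $y_j$ must be an artificial bound. By Assumption 2 and $\bar x\le y$, it is an upper bound. Thus

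$$\bar x_j<y_j,\qquad f_j(y)<0.$$

Let $B=\{x\mid\bar x\le x\le y\}$ and take $\eta$ from Lemma 1. Choose $\lambda,\mu>0$ such that

$$\lambda(y_j-\bar x_j)<\min\{\eta,-f_j(y)\},\qquad \mu\|y-\bar x\|_1<y_j-\bar x_j .$$

Define $g_j(x)=f_j(x)+\lambda(x_j-\bar x_j)$ and $g_i=f_i$ for $i\ne j$. Both $\bar x$ and $y$ solve the MCP defined by $G$ and $B$. On $B$, $|g_i|<\eta$ implies $|f_i|<2\eta$. So, by Lemma 1 and (3), $G$ satisfies the matrix hypothesis of Lemma 2 on every box contained in $B$.

The set

$$T=\{x\in B \mid (y_i-x_i)g_i(x)\ge0\ \ \forall i,\ \ x_j-\bar x_j\le\mu\|x-\bar x\|_1\}$$

is compact, contains $\bar x$ and does not contain $y$. Let $w$ maximize $\|x-\bar x\|_1$ on $T$. Then $w$ and $y$ are different solutions for $G$ on the box $\{x\mid w\le x\le y\}$. By Lemma 2, that problem has solutions $w^\nu=w+d^\nu$ with $d^\nu\ge0$, $d^\nu\ne0$ and $d^\nu\to0$. They satisfy $(y_i-w_i^\nu)g_i(w^\nu)\ge0$ for all $i$.

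Passing to a subsequence, the support $I$ of $d^\nu$ is constant and $w_i<w_i^\nu<y_i$ for $i\in I$. For these indices $g_i(w^\nu)=0$, and so $g_i(w)=0$. Therefore

$$d_i^\nu[f_i(w^\nu)-f_i(w)]=\begin{cases}0,&i\ne j,\\-\lambda(d_j^\nu)^2,&i=j.\end{cases} \tag{5}$$

Let $p$ be associated with $w$ by Lemma 1. Then $I\subset K(p)$, and $w^\nu\in U(p)$ for large $\nu$. In case (a) of Assumption 1, (5) gives $d_j^\nu=0$ for large $\nu$. In case (b), let $d$ be any limit point of $d^\nu/\|d^\nu\|_1$. It is supported in $K(p)$. By (5), $d_i[F'(w)d]_i$ equals $0$ for $i\ne j$ and $-\lambda d_j^2$ for $i=j$. Column-sufficiency gives $d_j=0$.

In both cases $d_j^\nu\le\mu\|d^\nu\|_1$ for large $\nu$. Since $\|w^\nu-\bar x\|_1=\|w-\bar x\|_1+\|d^\nu\|_1$, we obtain $w^\nu\in T$, which contradicts the choice of $w$. □

## 3 A weighted reformulation of the bounded MCP

In this section $\Omega$ is bounded. We evaluate $F$ at $x$, impose complementarity on a second point $z$, and give each index its own weight. For $\delta>0$, let

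$$\varphi_i=[f_i(x)-u_i+v_i]^2+(z_i-a_i)u_i^2+(b_i-z_i)v_i^2+\delta(x_i-z_i)^2 .$$

Given $\omega_1,\dots,\omega_n>0$, the reformulation is

$$\text{Minimize }\ \Phi(x,z,u,v)=\sum_{i=1}^n\omega_i\varphi_i\quad\text{subject to}\quad x,z\in\Omega,\ \ u\ge0,\ \ v\ge0. \tag{6}$$

On the feasible set $\Phi\ge0$. Moreover, $\Phi=0$ if and only if $x$ solves the MCP, $z=x$, $u=\max\{F(x),0\}$ and $v=\max\{-F(x),0\}$. The function $\Phi$ is as smooth as $F$, and it is a cubic polynomial when $F$ is affine.

**Theorem 2.** *For all positive parameters and every $\theta\ge0$, the feasible points of (6) with $\Phi\le\theta$ form a compact set.*

*Proof.* The set is closed, and $x,z$ lie in $\Omega$. From $\varphi_i\le\theta/\omega_i$ we get

$$|u_i-v_i|\le\max_\Omega|f_i|+\sqrt{\theta/\omega_i},\qquad (b_i-a_i)\min\{u_i,v_i\}^2\le\theta/\omega_i .$$

So $u$ and $v$ are bounded. □

We will add the terms of $\Phi$ one at a time. Let $\Phi_m=\sum_{i\le m}\omega_i\varphi_i$. A feasible point is *$m$-stationary* if it satisfies the KKT conditions for $\Phi_m$ with respect to the variables $x_i,z_i,u_i,v_i$, $i\le m$. Here $x_{m+1},\dots,x_n$ are held fixed, and the auxiliary variables with index greater than $m$ are ignored. The $n$-stationary points are the KKT points of (6).

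At an $m$-stationary point, put $M=F'(x)$ and $r_i=f_i(x)-u_i+v_i$. Define $\xi\in\mathbb R^n$ by $\xi_i=\omega_ir_i$ for $i\le m$ and $\xi_i=0$ for $i>m$. The KKT conditions say that, for $i\le m$,

$$r_i\le(z_i-a_i)u_i,\quad\text{with equality if }u_i>0, \tag{7}$$

$$-r_i\le(b_i-z_i)v_i,\quad\text{with equality if }v_i>0, \tag{8}$$

$$u_i^2-v_i^2-2\delta(x_i-z_i)\ \begin{cases}\le0&\text{if }z_i>a_i,\\ \ge0&\text{if }z_i<b_i,\end{cases} \tag{9}$$

$$[M^T\xi]_i+\omega_i\delta(x_i-z_i)\ \begin{cases}\le0&\text{if }x_i>a_i,\\ \ge0&\text{if }x_i<b_i.\end{cases} \tag{10}$$

We denote

$$\ell=\max_i(b_i-a_i),\qquad\gamma=(1+\ell)\sqrt{2\ell\delta}.$$

**Lemma 3.** *At an $m$-stationary point the following hold for $i\le m$.*

*(a) $|r_i|+u_i+v_i=|f_i(x)|$.*

*(b) If $r_i\ne0$, then $0<|f_i(x)|\le\gamma$, $a_i<z_i<b_i$, and $[M^T\xi]_i=-d_i\xi_i$ for some $d_i>0$. If also $a_i<x_i<b_i$, then*

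$$d_i\le\frac{\gamma}{2\min\{z_i-a_i,\,b_i-z_i\}}.$$

*(c) If $f_i(x)>\gamma$, then $z_i=a_i$. If $f_i(x)<-\gamma$, then $z_i=b_i$.*

*(d) If $r_i=0$ and $x_i,z_i\in(a_i,b_i)$, then $[M^T\xi]_i=0$.*

*(e) $\omega_i\delta|x_i-z_i|\le|[M^T\xi]_i|$.*

*Moreover, $\xi=0$ implies $\Phi_m=0$.*

*Proof.* Let $r_i>0$. By (7), $u_i>0$, $z_i>a_i$ and $r_i=(z_i-a_i)u_i$. The inequality in (8) is strict, so $v_i=0$. By (9), $2\delta(x_i-z_i)\ge u_i^2>0$. Hence $a_i<z_i<x_i\le b_i$, and (9) gives

$$u_i^2=2\delta(x_i-z_i)\le2\ell\delta .$$

Thus $f_i(x)=r_i+u_i=(1+z_i-a_i)u_i\in(0,\gamma]$. Since $x_i>a_i$, (10) gives $[M^T\xi]_i\le-\omega_iu_i^2/2<0$. Equality holds in the first inequality if $x_i<b_i$, and then $d_i=u_i/[2(z_i-a_i)]$. The case $r_i<0$ is symmetric. This proves (b), and (a) for $r_i\neq0$.

If $r_i=0$, then (7) and (8) give

$$(z_i-a_i)u_i=(b_i-z_i)v_i=0. \tag{11}$$

So $u_iv_i=0$ and $f_i(x)=u_i-v_i$, which completes (a). If $|f_i(x)|>\gamma$, then $r_i=0$ by (b), and (c) follows from (11). Under the hypotheses of (d), (11) gives $u_i=v_i=0$. Then $x_i=z_i$ by (9), and $[M^T\xi]_i=0$ by (10).

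If $x_i>z_i$ then $x_i>a_i$, and if $x_i<z_i$ then $x_i<b_i$. In both cases (10) gives (e). Finally, if $\xi=0$, then (11) and (e) show that $\varphi_i=0$ for all $i\le m$. □

A first consequence holds for every choice of the parameters.

**Theorem 3.** *Let $(x,z,u,v)$ be a KKT point of (6) and let $I=\{i \mid 0<|f_i(x)|\le\gamma\}$. If $F'(x)_I$ is a $P_0$-matrix, then $\Phi(x,z,u,v)=0$, and $x$ solves the MCP.*

*Proof.* Suppose that the support $K$ of $\xi$ is nonempty. By Lemma 3(b), $K\subset I$ and $(M_K+D)^T\xi_K=0$ for a positive diagonal matrix $D$. But $\det(M_K+D)>0$ by (3), a contradiction. So $\xi=0$, and $\Phi=0$ by Lemma 3. □

Row-sufficient matrices are $P_0$. Hence Theorems 2 and 3 already give for (6) the guarantees proved in [1] for (2).

We now state the weaker hypothesis. For a nonempty set $J\subset\{1,\dots,n\}$, let $\Gamma_J$ be the set of $x\in\Omega$ such that

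- $f_i(x)=0$ for all $i\in J$;
- for each $i\notin J$ with $i<\max J$, either $x_i=a_i$ and $f_i(x)\ge0$, or $x_i=b_i$ and $f_i(x)\le0$.

This set is compact and may be empty, in which case the distance to it is $+\infty$. Its points satisfy the first $\max J$ conditions in (1).

**Assumption 3.** *There exists $\tau>0$ such that, for every nonempty $J$,*

$$\det(F'(x)_J+D)>0$$

*whenever $x\in\Omega$, $\operatorname{dist}(x,\Gamma_J)<\tau$, and $D$ is diagonal with diagonal entries in $(0,\tau)$.*

By (3), this holds if $F'(x)$ is $P_0$ on $\Omega$. It also follows from the next condition, which involves only the sets $\Gamma_J$ themselves.

**Assumption 4.** *$\det F'(x)_J>0$ for every nonempty $J$ and every $x\in\Gamma_J$.*

Indeed, under Assumption 4, compactness gives $\tau>0$ and $c\in(0,1]$ such that all the determinants in Assumption 3 are at least $c$. Whenever Assumption 4 holds, we take $\tau$ in this way.

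Under the sign conditions on the faces stated in the Introduction, $\Gamma_J$ is empty unless $J=\{1,\dots,k\}$ for some $k$. Assumption 4 is then the condition on leading minors displayed there.

We fix two more constants. Choose $\sigma$, with $0<\sigma<\frac12\min_i(b_i-a_i)$, so that the following is true for every nonempty $J$ and $x\in\Omega$. If $|f_i(x)|\le\sigma$ for all $i\in J$, and each $i\notin J$ with $i<\max J$ satisfies

$$[\,x_i-a_i\le\sigma\ \text{ and }\ f_i(x)\ge-\sigma\,]\quad\text{or}\quad[\,b_i-x_i\le\sigma\ \text{ and }\ f_i(x)\le\sigma\,], \tag{12}$$

then $\operatorname{dist}(x,\Gamma_J)<\tau$. Such a $\sigma$ exists because these conditions define compact sets that decrease to $\Gamma_J$ as $\sigma\downarrow0$. Then choose $\delta_0>0$ so that

$$\gamma\le\sigma\quad\text{and}\quad\gamma<\sigma\tau\qquad\text{whenever }0<\delta\le\delta_0. \tag{13}$$

**Lemma 4.** *Let Assumption 3 hold, $0<\delta\le\delta_0$ and $1\le k\le m$. Consider an $m$-stationary point such that*

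$$|x_i-z_i|\le\sigma/2\quad\text{for all }i<k. \tag{14}$$

*(a) If $k=m$, then $\Phi_m=0$.*

*(b) If $k<m$ and Assumption 4 holds, then $\|\xi\|_\infty\le C\max_{i>k}|\xi_i|$, where $C$ depends only on $F$ and $\Omega$.*

*Proof.* Define

$$A=\{i<k \mid a_i+\sigma<x_i<b_i-\sigma\},\qquad K=A\cup\{i\le k \mid \xi_i\ne0\}.$$

If $K$ is empty, both statements are immediate. So assume that it is not.

For $i\in A$, (14) shows that $z_i$ is at distance greater than $\sigma/2$ from both bounds. By Lemma 3(b),(c) and (13), $|f_i(x)|\le\sigma$ for all $i\in K$.

Let $i<k$ and $i\notin A$. If $x_i-a_i\le\sigma$, then $z_i\le a_i+3\sigma/2<b_i$, so $f_i(x)\ge-\gamma\ge-\sigma$ by Lemma 3(c). The case $b_i-x_i\le\sigma$ is symmetric. Thus (12) holds for all these indices. By the choice of $\sigma$,

$$\operatorname{dist}(x,\Gamma_J)<\tau\quad\text{for every nonempty }J\text{ with }A\subset J\subset K. \tag{15}$$

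For each $i\in K$ there exists $d_i>0$ such that $[M^T\xi]_i=-d_i\xi_i$, with $d_i<\tau$ if $i\in A$. If $\xi_i\neq0$, this is Lemma 3(b), which gives $d_i\le\gamma/\sigma<\tau$ for $i\in A$. If $\xi_i=0$, then $i\in A$, and Lemma 3(d) allows us to take $d_i=\tau/2$. With $D=\operatorname{diag}(d_i)_{i\in K}$, these equations become

$$[(M_K+D)^T\xi_K]_i=-\sum_{l>k}M_{li}\,\xi_l,\qquad i\in K. \tag{16}$$

Write $d_i=d_i'+e_i$, where $0<d_i'<\tau$, $e_i\ge0$, and $e_i=0$ for $i\in A$. Let $D'=\operatorname{diag}(d_i')$. By (3),

$$\det(M_K+D)=\sum_{A\subset J\subset K}\det(M_J+D'_J)\prod_{i\in K\setminus J}e_i. \tag{17}$$

By (15) and Assumption 3, each determinant on the right is positive. The term $J=K$ has coefficient 1. Therefore $M_K+D$ is nonsingular.

If $k=m$, the right-hand side of (16) vanishes. So $\xi=0$, and (a) follows from Lemma 3.

Under Assumption 4, (17) gives

$$\det(M_K+D)\ge c\prod_{i\in K}(1+e_i).$$

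Each cofactor of $M_K+D$ is a polynomial of degree at most one in each $e_i$, whose coefficients are bounded in terms of $n$, $\tau$ and $\max_\Omega\|F'\|$. Its absolute value is therefore at most a constant times $\prod_{i\in K}(1+e_i)$. By Cramer's rule, $\|(M_K+D)^{-1}\|$ is bounded by a constant that depends only on $F$ and $\Omega$. Now (b) follows from (16). □

We can now prove the main result.

**Theorem 4.** *Let $\Omega$ be bounded, let $F$ be continuously differentiable and satisfy Assumption 3, and let $0<\delta\le\delta_0$.*

*(a) Take any $\omega_1>0$. For $k=2,\dots,n$ in turn, there is a threshold $\bar\omega_k>0$, depending on $F$, $\Omega$, $\delta$ and the weights already chosen, with the following property. If $0<\omega_k\le\bar\omega_k$ at each step, then every KKT point $(x,z,u,v)$ of (6) has $\Phi=0$, so that $x$ solves the MCP.*

*(b) If Assumption 4 holds, there exists $\kappa>0$, depending only on $F$ and $\Omega$, such that the same conclusion holds whenever*

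$$\omega_{k+1}\le\kappa\sqrt\delta\,\omega_k,\qquad k=1,\dots,n-1.$$

*In particular, it holds for $\delta=\varepsilon$ and $\omega_i=\varepsilon^{i-1}$, for all sufficiently small $\varepsilon>0$.*

*Proof.* (a) We show by induction that the thresholds can be chosen so that $\Phi_k=0$ at every $k$-stationary point. For $k=1$, condition (14) is empty and Lemma 4(a) applies.

Assume that $\omega_1,\dots,\omega_{k-1}$ have been fixed so that the claim holds for $k-1$, and that no threshold $\bar\omega_k$ exists. Then there are weights $\omega_k^\nu\to0$ and corresponding $k$-stationary points at which $\Phi_k>0$. By Lemma 4(a), these points satisfy

$$\max_{i<k}|x_i^\nu-z_i^\nu|>\sigma/2.$$

By Lemma 3(a), the sequences $u_i^\nu$, $v_i^\nu$ and $r_i^\nu$, $i\le k$, are bounded. So a subsequence of the points converges, and $\xi_k^\nu=\omega_k^\nu r_k^\nu\to0$. Conditions (7)–(10) for $i<k$ pass to the limit. Therefore the limit point is $(k-1)$-stationary. It has $x_i\ne z_i$ for some $i<k$, so $\Phi_{k-1}>0$ there. This contradicts the induction hypothesis. The case $k=n$ is statement (a).

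(b) We first require $\kappa\sqrt{\delta_0}\le1$, so that the weights are nonincreasing. Consider a KKT point of (6). Condition (14) is empty for $k=1$. Suppose that it holds for some $k<n$. By Lemma 3(a),(b), $|r_i|\le\gamma$ for all $i$. So Lemma 4(b), with $m=n$, gives $\|\xi\|_\infty\le C\gamma\,\omega_{k+1}$. By Lemma 3(e),

$$\omega_k\delta|x_k-z_k|\le C_1\sqrt\delta\,\omega_{k+1}\le C_1\kappa\,\omega_k\delta,$$

where $C_1$ depends only on $F$ and $\Omega$. If we also require $C_1\kappa\le\sigma/2$, then (14) holds for $k+1$. By induction it holds for $k=n$, and Lemma 4(a) gives $\Phi=0$.

The last assertion follows by taking $\varepsilon\le\min\{\delta_0,\kappa^2\}$. □

## 4 Consequences for bounded and unbounded problems

By Theorem 2, a feasible descent method applied to (6) generates a bounded sequence. If its limit points are stationary, as they are for standard box-constraint solvers, then under the hypotheses of Theorem 4 they give solutions. Under Assumption 4 the thresholds need not be known. One can proceed as follows:

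1. Find a KKT point of (6) with $\delta=\varepsilon$ and $\omega_i=\varepsilon^{i-1}$.
2. If $\Phi>0$ at this point, halve $\varepsilon$ and return to step 1.

By Theorem 4(b), $\varepsilon$ is halved only finitely many times.

The remaining results use a standard fact of mountain-pass type; see [4] for this kind of argument in complementarity. We include a proof for the constrained case.

**Lemma 5.** *Let $\Psi$ be continuously differentiable near a closed convex set $X\subset\mathbb R^N$. Suppose that, on $X$, it is nonnegative, has compact level sets, and vanishes at all its stationary points. Then its zero set in $X$ is connected.*

*Proof.* Take two zeros, and let $\Theta$ be the maximum of $\Psi$ on the segment between them. We may assume that $\Theta>0$. Fix $0<\theta\le\Theta/2$. Let $T_t(w)=P_X(w-t\nabla\Psi(w))$, where $P_X$ is the projection onto $X$ and $0<t\le1$. The usual projection inequalities are

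$$\langle\nabla\Psi(w),T_t(w)-w\rangle\le-\frac{\|T_t(w)-w\|_2^2}{t},\qquad t\|T_1(w)-w\|_2\le\|T_t(w)-w\|_2\le t\|\nabla\Psi(w)\|_2 .$$

They give, uniformly on $\{w\in X\mid\Psi(w)\le\Theta\}$,

$$\Psi(T_t(w))\le\Psi(w)-t\|T_1(w)-w\|_2^2+o(t).$$

The quantity $\|T_1(w)-w\|_2$ is bounded away from zero where $\theta\le\Psi\le\Theta$. So there are $t,\beta>0$ such that $\Psi(T_t(w))\le\max\{\Psi(w)-\beta,2\theta\}$ whenever $\Psi(w)\le\Theta$.

The map $T_t$ is continuous and fixes the zeros. One of its iterates therefore carries the segment to a path in $\{\Psi\le2\theta\}$ with the same endpoints. As $\theta\downarrow0$, the components of these level sets that contain the two zeros form a nested family of compact connected sets. Their intersection is a connected set of zeros containing both points. □

In particular, the solution set of a bounded MCP satisfying Assumption 3 is connected. We apply this to an arbitrary box $\Omega$.

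**Theorem 5.** *Let $\Omega_{small}\subset\Omega$ be bounded, and form (6) for MCP(small). Every KKT point gives a solution of MCP(big) in each of the following cases.*

*(a) Assumptions 1 and 2 hold, $\delta$ is sufficiently small, and the weights are arbitrary.*

*(b) Assumption 3 holds on $\Omega_{small}$, the parameters are as in Theorem 4, and MCP(big) has a solution in $\Omega_{small}$ but none on the artificial boundary.*

*Proof.* (a) Take $\eta$ from Lemma 1 with $B=\Omega_{small}$, and take $\delta$ so small that $\gamma<2\eta$. By Theorem 3, every KKT point gives a solution of MCP(small). By Theorem 1, this solves MCP(big).

(b) By Theorem 4, every KKT point gives a point of the solution set $Z$ of MCP(small). By Lemma 5, $Z$ is connected. The solutions of MCP(big) in $\Omega_{small}$ form a nonempty closed subset of $Z$. This subset equals $Z$ minus the artificial boundary, so it is also open in $Z$. Hence it is all of $Z$. □

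When $n\in J$, every point of $\Gamma_J$ solves the MCP. Thus Assumption 3 restricts the last row and the last column of $F'$ only near solutions. This gives a class of problems on which the assumption cannot be weakened, even by changing the reformulation.

Call a solution $x$ *nondegenerate* if $f_i(x)\ne0$ whenever $x_i$ is at a bound, and $F'(x)_J$ is nonsingular for $J=\{i\mid a_i<x_i<b_i\}$.

**Theorem 6.** *Let $\Omega$ be bounded. Suppose that $F'(x)_{\{1,\dots,n-1\}}$ is $P_0$ on $\Omega$ and that all solutions are nondegenerate. The following are equivalent.*

*(a) The MCP has exactly one solution.*

*(b) Assumption 3 holds.*

*(c) For some choice of the parameters, $\Phi=0$ at all KKT points of (6).*

*(d) Some function $\Psi$ of $x$ and finitely many auxiliary variables satisfies the hypotheses of Lemma 5, and the $x$-components of its zeros are exactly the solutions of the MCP.*

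*Proof.* Theorem 4 shows that (b) implies (c), and Theorem 2 shows that (c) implies (d).

The solutions are the zeros of $R(x)=x-P_\Omega(x-F(x))$. Near a nondegenerate solution with set of free indices $J$, the component $R_i$ equals $f_i$ for $i\in J$, and equals $x_i$ minus a constant otherwise. So $\det R'(x)=\det F'(x)_J\ne0$, and the solution is isolated. Under (d), the solution set is also connected, by Lemma 5. Since it is nonempty, (a) follows.

Assume (a). The map $R$ has Brouwer degree 1 on any open ball containing $\Omega$. Indeed, for $p\in\Omega$ and $0\le t\le1$, all zeros of $x-tP_\Omega(x-F(x))-(1-t)p$ lie in $\Omega$. Hence the unique solution $x^*$, with set of free indices $J^*$, satisfies $\det F'(x^*)_{J^*}>0$.

If $n\in J$, nondegeneracy shows that $\Gamma_J$ is empty unless $J=J^*$, and then $\Gamma_J=\{x^*\}$. So the inequality of Assumption 3 holds for such $J$ when $\tau$ is small. If $n\notin J$, it holds by (3). This proves (b). □

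Two examples show how Theorem 4 differs from the earlier results.

First, let $F(x)=xe^{-x}$ on $[-1,2]$. Assumption 4 holds, since the only zero is $x=0$ and $F'(0)=1$. This zero is the only solution. Now consider (2). For $0<x<2$, put $s=x+1$, $v=0$ and $u=F(x)/(1+\rho s^2)$. The KKT conditions in $u$ and $v$ hold, and the derivative with respect to $x$ is a positive multiple of

$$1-x^2+\frac{x}{1+\rho s^2}.$$

This expression is positive at $x=1$ and negative at $x=2$. So, for every $\rho>0$, (2) has a KKT point that does not give a solution.

Second, let $\Omega=[-3,3]\times[-1,1]$ and

$$f_1(x)=x_1-2x_2,\qquad f_2(x)=(2x_1-x_2)e^{-2x_2}.$$

Here $\partial f_1/\partial x_1=1$, $\Gamma_{\{2\}}=\emptyset$ and $\Gamma_{\{1,2\}}=\{0\}$. Moreover,

$$F'(0)=\begin{bmatrix}1&-2\\2&-1\end{bmatrix},\qquad\det F'(x)=(3-4x_1+2x_2)e^{-2x_2}.$$

So Assumption 4 holds and Theorem 4(b) applies. Yet the Jacobian is not $P_0$ even at the solution $x=0$, and its determinant changes sign inside $\Omega$.

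## 5 Final remarks

The residual $F(x)-u+v$, the compactification process and Assumption 2 come from [1]. A smooth bound-constrained formulation with componentwise complementarity terms was studied by Moré [15]. Theorem 3 is close to known results: the $P_0$ condition appears in [3, 6, 7, 20], and the gradient of the D-gap function [11, 13] on a bounded box also ignores the rows of $F'$ for which $|f_i|$ is large. The regularity conditions of [3, 5] characterize when a given stationary point of a given merit function is a solution. Theorem 4 instead provides a function with no other stationary points. We know of no earlier result of this kind under Assumption 3 or Assumption 4.

Conditions on leading principal minors go back to Samuelson [18], whose univalence claim was corrected by Gale and Nikaido [10]. Fisher and Fuller [9] combined such minors with a graded diagonal scaling in order to stabilize a matrix, and our weights play a similar role. Determinant conditions at solutions are familiar from index theory [12, 19], where they give uniqueness. The degree computation in Theorem 6 belongs to that theory.

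Other ways of relaxing $P$-type hypotheses are Mas-Colell's univalence condition [14], which requires a positive Jacobian determinant throughout the domain, and the conditions of Arefizadeh and Nedić [2], which concern the generalized Jacobian of the nonsmooth normal map at every point where that map is nonzero. We do not claim that Assumption 3 contains these conditions. Our hypotheses are of a different nature. For instance, Assumption 4 is unchanged if each $f_i$ is multiplied by its own positive continuously differentiable function, because this preserves $\Gamma_J$ and, on that set, only rescales the rows of $F'(x)_J$.

The greater generality has a price. Problem (6) has $3n$ auxiliary variables instead of $2n$. Assumptions 3 and 4 depend on the order of the variables, although one suitable order is enough. The thresholds in Theorem 4(a) come from a compactness argument, and strongly graded weights can make (6) ill-conditioned. We prove no complexity bound, and the numerical behavior of (6) remains to be studied.
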